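# How far beyond reach can an encoder go?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hauschultz et al. (2023) proved that a point displaced normally from a point $x$ of a decoder manifold has a unique projection if the displacement is shorter than the pointwise normal reach $r_N(x)$. This radius is set by the worst normal direction. We show that in high codimension most directions allow a much longer displacement. Let the manifold have dimension $d$ in $\mathbb R^D$, and let the squared distance to a generic observation have at most $\Delta$ stationary points on it. In all but a fraction $\delta$ of the normal directions, $x$ remains the unique projection up to distance

$$r_N(x)\,\frac{\sqrt{D-d-2}}{\sqrt{2(d+1)}+\sqrt{2\log(\Delta/\delta)}}.$$

Both constants in the denominator are optimal, and the underlying tail bound has the optimal exponential rate. No bound on volume, curvature or global reach is needed, and corners and self-intersections are allowed.

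## 1 Residuals as directions

A decoder $f:\mathbb R^d\to\mathbb R^D$ spans a set $\mathcal M$, and the best reconstruction of an observation is a nearest point of $\mathcal M$. Write $\operatorname{Unp}(\mathcal M)$ for the set of observations with exactly one nearest point. At $x\in\mathcal M$, let $N$ be the normal space and $P_N$ the orthogonal projection onto it. Building on Federer (1959), Hauschultz et al. (2023) defined the *pointwise normal reach*

$$r_N(x)=\inf_{y\in\mathcal M\setminus\{x\}}\frac{\|y-x\|^2}{2\|P_N(y-x)\|}.$$

Their main result, Theorem 2.4, says that $x+\xi\in\operatorname{Unp}(\mathcal M)$ whenever $\xi\in N$ and $\|\xi\|<r_N(x)$. In their CelebA experiment, nearly every residual was too long for this guarantee.

**But is the worst direction representative?** A residual has a direction as well as a length. If a point of $\mathcal M$ competes with $x$ at distances comparable to $r_N(x)$, it does so only on a small cap of the normal sphere. The competitors form a $d$-parameter family, while the sphere has dimension $D-d-1$. One may therefore hope that they miss most directions. Some measure of complexity must enter, because a long enough curve can come close to every direction.

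**In this paper** we show that one number suffices: the number of stationary points of the reconstruction error. We bound the distribution of the reach in a random normal direction in terms of this number, the dimensions and $r_N(x)$. At radius $r_N(x)$ the bound vanishes, which is the theorem of Hauschultz et al. It stays exponentially small up to a radius of order $r_N(x)\sqrt{D/(d+\log\Delta)}$. We deduce a noise tolerance that does not depend on $D$, and we construct manifolds on which the bound is asymptotically attained.

## 2 Directions and uniqueness of projection

Throughout, $\mathcal M\subset\mathbb R^D$ is closed and is given as a countable union of $C^2$ submanifolds $\mathcal M_i$ without boundary, each of dimension at most $d$, where $d\ge1$. The pieces may overlap and need not be closed. A closed submanifold is the case of a single piece.

We fix a point $x$ near which $\mathcal M$ is a $d$-dimensional $C^1$ submanifold. Its tangent and normal spaces $T$ and $N$ are regarded as linear subspaces. We write $r=r_N(x)$ and assume $0<r<\infty$, since the other cases are trivial.

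### 2.1 Defining directional reach

The following quantity and its basic property are classical (see Section 4).

**Definition 2.1.** For $\xi\in N$, let

$$H(\xi)=\sup_{y\in\mathcal M\setminus\{x\}}\frac{2\max\{0,\langle\xi,y-x\rangle\}}{\|y-x\|^2}.$$

The *directional reach* along a unit vector $v\in N$ is $\rho(x,v)=1/H(v)\in(0,\infty]$.

The function $H$ is convex and positively homogeneous, and its supremum on the unit sphere is $1/r$. Hence $H$ is continuous and $r=\min_v\rho(x,v)$.

**Lemma 2.2.** *If $H(\xi)<1$, then $x$ is the unique nearest point of $x+\xi$. Some point of $\mathcal M$ is strictly closer to $x+\xi$ than $x$ is if and only if $H(\xi)>1$.*

*Proof.* Both claims follow from

$$\|x+\xi-y\|^2-\|\xi\|^2=\|y-x\|^2-2\langle\xi,y-x\rangle.\qquad\square$$

In particular, no normal ball centred at $x$ with radius greater than $r$ projects entirely to $x$. A larger radius can only be obtained by excluding some directions.

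### 2.2 Counting stationary points

**Definition 2.3.** A point $y\in\mathcal M$ is *stationary* for $w\in\mathbb R^D$ if $w-y\perp T_y\mathcal M_i$ for some piece $\mathcal M_i$ containing $y$. The *distance degree* $\Delta$ is the least number such that Lebesgue-almost every $w$ has at most $\Delta$ stationary points.

This is a real analogue of the Euclidean distance degree of Draisma et al. (2016). Nearest points are stationary, so $\Delta\ge1$. We assume $\Delta<\infty$. The appendix verifies this for the usual neural network decoders, and gives explicit bounds for polynomial and ReLU decoders.

### 2.3 Typical normal reach

For $D\ge2d+4$, put

$$n=D-d-2,\qquad \ell=D-2d-3,\qquad \alpha=\sqrt{1-\ell^2/n^2}.$$

Since $n-\ell=d+1$, we have $0<\alpha<1$ and $\alpha^2\le2(d+1)/n$.

**Theorem 2.4.** *Let $D\ge2d+4$, and let $v$ be uniform on the unit sphere of $N$. For $r\le t\le r/\alpha$,*

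$$\mathbb P\big(\rho(x,v)<t\big)\le\Delta\exp\left(-n\int_\alpha^{r/t}\frac{\sqrt{s^2-\alpha^2}}{1-s^2}\,ds\right).\tag{1}$$

*Consequently, for $0<\delta<1$ we have $\mathbb P(\rho(x,v)<t_\delta)\le\delta$, where*

$$t_\delta=r_N(x)\,\max\left\{1,\ \frac{\sqrt{D-d-2}}{\sqrt{2(d+1)}+\sqrt{2\log(\Delta/\delta)}}\right\}.\tag{2}$$

*Thus, with probability at least $1-\delta$, the whole segment $\{x+sv:0\le s<t_\delta\}$ lies in $\operatorname{Unp}(\mathcal M)$ and projects to $x$.*

At $t=r$ the integral diverges and the right side of (1) is zero. The set $\{v:\rho(x,v)<r\}$ is open, so this case of (1) says that it is empty, which recovers the theorem of Hauschultz et al.

The idea of the proof is as follows. A stationary point that is closer than $x$ to one observation keeps both properties along a large affine subspace of observations. This subspace avoids the normal ball of radius $r$. We show that it must then contribute far more stationary points at large distances from $x$ than at distance $t$. At every distance, however, only $\Delta$ stationary points are available.

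We compare different distances by a random shift. Fix $c>0$, let $X$ have the Cauchy density $c/(\pi(c^2+s^2))$, and put $Y=c^2+X^2$.

**Lemma 2.5.** *For $b>0$,*

$$\mathbb E\log(b+Y)=\log b+2\operatorname{arsinh}(c/\sqrt b).\tag{3}$$

*Let $p$ be a real polynomial in one variable, and put $S(b)=|p(\sqrt b)|+|p(-\sqrt b)|$. If $S(b)>0$, then*

$$\mathbb E\log S(b+Y)\ge\log S(b).\tag{4}$$

*Proof.* The Poisson formula for the upper half-plane gives

$$\mathbb E\log|X-z|=\log|ic-z|\qquad\text{for }\operatorname{Im}z\le0.$$

Taking $z=-i\sqrt{b+c^2}$ yields $\mathbb E\log(b+Y)=2\log(c+\sqrt{b+c^2})$, which is (3).

If $\operatorname{Im}z>0$, then $\mathbb E\log|X-z|=\log|ic-\bar z|\ge\log|ic-z|$. By factorization, every nonzero polynomial $q$ therefore satisfies $\mathbb E\log|q(X)|\ge\log|q(ic)|$.

Write $p(z)=p_0(z^2)+zp_1(z^2)$. For every $s>0$,

$$S(s)^2=\max\{4p_0(s)^2,\ 4s\,p_1(s)^2\}.$$

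Let $Q$ be whichever of these two polynomials attains the maximum at $s=b$, and take $q(z)=Q(b+c^2+z^2)$. Then

$$\mathbb E\log S(b+Y)^2\ge\mathbb E\log Q(b+Y)\ge\log Q(b)=\log S(b)^2.\qquad\square$$

For $r<t<t'$, put $I=[t^2,t'^2]$ and

$$K=\exp\left(n\operatorname{arsinh}\frac ct-\ell\operatorname{arsinh}\frac{c}{\sqrt{t'^2-r^2}}\right).$$

**Lemma 2.6.** *Let $A\subset N$ be an affine subspace of dimension $j\ge\ell+2$ at distance $R\ge r$ from the origin. Let $p$ be a real polynomial on $A$. For Borel sets $U\subset(0,\infty)$, define*

$$\mu_{A,p}(U)=\int_{\{\xi\in A:\ \|\xi\|^2\in U\}}\|\xi\|^{-n}\,|p(\xi)|\,d\xi.$$

*Then $\mu_{A,p}(I)\le K\,\mathbb E\,\mu_{A,p}(I+Y)$.*

*Proof.* Write $A=\xi_0+W$ with $W$ linear and $\xi_0\perp W$, so that $\|\xi_0\|=R$. For a unit vector $\omega\in W$, put

$$S_\omega(b)=|p(\xi_0+\sqrt b\,\omega)|+|p(\xi_0-\sqrt b\,\omega)|,$$

$$h_\omega(s)=s^{-n/2}(s-R^2)^{(j-2)/2}S_\omega(s-R^2)\qquad(s>R^2).$$

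Polar coordinates in $W$ and the substitution $s=\|\xi\|^2$ give

$$\mu_{A,p}(U)=\frac14\int_{\|\omega\|=1}\int_{U\cap(R^2,\infty)}h_\omega(s)\,ds\,d\omega.$$

Let $s\in I$ with $s>R^2$ and $h_\omega(s)>0$. Apply (3) to the first two factors of $h_\omega$, and (4) to the third. This gives

$$\mathbb E\log h_\omega(s+Y)-\log h_\omega(s)\ge-n\operatorname{arsinh}\frac c{\sqrt s}+(j-2)\operatorname{arsinh}\frac c{\sqrt{s-R^2}}.$$

The right side is at least $-\log K$, because $s\ge t^2$, $s-R^2\le t'^2-r^2$ and $j-2\ge\ell$. By Jensen's inequality,

$$h_\omega(s)\le K\,\mathbb E\,h_\omega(s+Y).$$

This also holds when $h_\omega(s)=0$. Now integrate over $\omega$ and over $s\in I\cap(R^2,\infty)$. The translate of this last set by $Y$ lies in $(I+Y)\cap(R^2,\infty)$, so the claim follows. $\square$

*Proof of Theorem 2.4.* Inequality (1) holds at $t=r$ because $\rho\ge r$, and at $t=r/\alpha$ because $\Delta\ge1$. Let $r<t<r/\alpha$, and choose $t'>t$ and $c>0$. Translate so that $x=0$. Write each $w\in\mathbb R^D$ as $w=\tau+\xi$ with $\tau\in T$ and $\xi\in N$.

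*Step 1: counting competitors.* Partition $\mathcal M$ into the Borel sets $\mathcal M_i'=\mathcal M_i\setminus\bigcup_{k<i}\mathcal M_k$. Let $\nu(w)$ be the number of pairs $(i,y)$ such that

$$y\in\mathcal M_i',\qquad w-y\perp T_y\mathcal M_i,\qquad 2\langle\xi,y\rangle>\|y\|^2.$$

Then $\nu\le\Delta$ almost everywhere. Since $N$ is a null set, we thicken it. For $\varepsilon>0$, put

$$\mu_\varepsilon(U)=\int_{\{\|\tau\|<\varepsilon,\ \|\xi\|^2\in U\}}\|\xi\|^{-n}\,\nu(w)\,dw.$$

As $\dim N=n+2$, polar coordinates in $N$ give

$$\mu_\varepsilon(U)=C_\varepsilon\int_U\mathbb E_{\tau,v}\,\nu(\tau+\sqrt s\,v)\,ds\le C_\varepsilon\,\Delta\,|U|.\tag{5}$$

Here $\tau$ is uniform in the $\varepsilon$-ball of $T$ and independent of $v$, the constant $C_\varepsilon>0$ does not depend on $U$, and $|U|$ is Lebesgue measure.

*Step 2: comparing distances.* The map $(y,\eta)\mapsto y+\eta$ on the normal bundle of $\mathcal M_i$ is $C^1$. Its Jacobian with respect to $d\eta\,dy$ is $|\det(\mathrm{Id}-L_y(\eta))|$, where the shape operator $L_y(\eta)$ is linear in $\eta$. The area formula shows that $\nu$ is measurable and that

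$$\mu_\varepsilon(U)=\sum_i\int_{\mathcal M_i'}\int_{y+N_y\mathcal M_i}\mathbf 1_{\{\|\tau\|<\varepsilon,\ 2\langle\xi,y\rangle>\|y\|^2\}}\,\mathbf 1_U(\|\xi\|^2)\,\frac{|\det(\mathrm{Id}-L_y(w-y))|}{\|\xi\|^n}\,dw\,dy.$$

On zero-dimensional pieces, $dy$ is counting measure and the determinant is $1$.

Fix $i$ and $y$, and let

$$W=N\cap N_y\mathcal M_i\cap y^\perp.$$

This subspace is cut out of $N$ by at most $d+1$ linear equations, so $\dim W\ge D-2d-1=\ell+2$. Use Fubini's theorem to split the inner integral over the translates of $W$ in $y+N_y\mathcal M_i$. Each translate has the form $\tau+A$, where $\tau\in T$ is fixed and $A\subset N$ is an affine subspace parallel to $W$.

Both $\tau$ and $\langle\xi,y\rangle$ are constant on a translate, so the first indicator is constant there. If it is $0$, the translate contributes nothing, whatever $U$ is. If it is $1$, then every $\xi\in A$ satisfies $H(\xi)>1$, and hence $\|\xi\|>r$. The translate then contributes $\mu_{A,p}(U)$, where $p$ is the polynomial

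$$p(\xi)=\det\big(\mathrm{Id}-L_y(\tau+\xi-y)\big).$$

Lemma 2.6 applies to every such translate. Integrating over the translates and over $y$, summing over $i$, and using (5), we obtain

$$\mu_\varepsilon(I)\le K\,\mathbb E\,\mu_\varepsilon(I+Y)\le K\,C_\varepsilon\,\Delta\,|I|.\tag{6}$$

*Step 3: bad directions produce competitors.* Suppose that $\operatorname{dist}(\xi,\mathcal M)<\|\xi\|-2\varepsilon$ and $\|\tau\|<\varepsilon$. Since $\mathcal M$ is closed, $\tau+\xi$ has a nearest point $y$, and $y$ is stationary on every piece containing it. Moreover,

$$\|\xi-y\|\le\|\tau\|+\operatorname{dist}(\tau+\xi,\mathcal M)\le2\|\tau\|+\operatorname{dist}(\xi,\mathcal M)<\|\xi\|.$$

Thus $2\langle\xi,y\rangle>\|y\|^2$, and so $\nu(\tau+\xi)\ge1$. By (5) and (6),

$$\int_I\mathbb P\big(\operatorname{dist}(\sqrt s\,v,\mathcal M)<\sqrt s-2\varepsilon\big)\,ds\le K\Delta|I|.$$

By Lemma 2.2, as $\varepsilon\downarrow0$ the integrand increases to $\mathbb P(\rho(x,v)<\sqrt s)$, which is at least $\mathbb P(\rho(x,v)<t)$. Hence $\mathbb P(\rho(x,v)<t)\le K\Delta$.

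*Step 4: choosing the shift.* Let $t'\downarrow t$, and write $u=r/t$ and $c=\beta t$. We have shown that $\mathbb P(\rho(x,v)<t)\le\Delta e^{F(\beta,u)}$ for every $\beta>0$, where

$$F(\beta,u)=n\operatorname{arsinh}\beta-\ell\operatorname{arsinh}\frac\beta{\sqrt{1-u^2}}.$$

Choose $\beta=\beta(u)=\sqrt{u^2/\alpha^2-1}$. Then $\sqrt{1+\beta^2}=u/\alpha$ and $\sqrt{1-u^2+\beta^2}=\ell u/(n\alpha)$. At this point,

$$\partial_\beta F=\frac n{\sqrt{1+\beta^2}}-\frac\ell{\sqrt{1-u^2+\beta^2}}=0,$$

$$\partial_uF=-\frac{\ell\beta u}{(1-u^2)\sqrt{1-u^2+\beta^2}}=-n\,\frac{\sqrt{u^2-\alpha^2}}{1-u^2}.$$

Since $F(\beta(\alpha),\alpha)=0$, integrating from $\alpha$ to $u$ proves (1).

Finally, put $u=\big(\sqrt{2(d+1)}+\sqrt{2\log(\Delta/\delta)}\big)/\sqrt n$. If $u\ge1$, then $t_\delta=r$ and there is nothing to prove. Otherwise $t_\delta=r/u$ and $u-\alpha\ge\sqrt{2\log(\Delta/\delta)/n}$. The integrand in (1) is at least $s-\alpha$, so

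$$\mathbb P(\rho(x,v)<t_\delta)\le\Delta e^{-n(u-\alpha)^2/2}\le\delta.$$

The statement about segments follows from Lemma 2.2. $\square$

### 2.4 Is a noisy point within reach?

For isotropic Gaussian noise with variance $\sigma^2$ per coordinate, the test $\|\xi\|<r_N(x)$ requires $\sigma\sqrt{D-d}\lesssim r_N(x)$. Theorem 2.4 removes the ambient dimension from this condition. The noise may also be correlated and have a tangential component.

**Corollary 2.7.** *Let $D>d$ be arbitrary, let $0<\delta<1$, and let $e\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq\sigma^2\mathrm{Id}$. Suppose that*

$$\gamma:=\frac{\sigma}{r_N(x)}\left(\sqrt{2(d+1)}+\sqrt{2\log(2\Delta/\delta)}\right)<1.$$

*With probability at least $1-\delta$, both of the following hold.*

1. *The unique nearest point of $x+P_Ne$ is $x$.*
2. *Every $y\in\mathcal M$ with $\|x+e-y\|\le\|e\|$ satisfies $\|y-x\|\le2\|P_Te\|/(1-\gamma)$.*

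The second statement covers all nearest points of $x+e$, and $\mathbb E\|P_Te\|^2\le\sigma^2d$.

*Proof.* Regard $\mathcal M$ as a subset of $\mathbb R^{D'}$ by appending zero coordinates. This changes neither $r$ nor $\Delta$, and $H$ ignores the new coordinates. Let $v'$ be a uniform unit normal vector in $\mathbb R^{D'}$. As $D'\to\infty$, the vector $\sqrt{D'-d-2}\,P_Nv'$ converges in law to a standard Gaussian vector $g$ in the original space $N$. Since $H$ is continuous, Theorem 2.4 and the portmanteau theorem give

$$\mathbb P(H(\sigma g)>\gamma)\le\delta/2.$$

Put $\xi=P_Ne$. Choose an independent centred Gaussian vector $\xi'\in N$ such that $\xi+\xi'$, and hence also $\xi-\xi'$, has the law of $\sigma g$. By convexity,

$$H(\xi)\le\max\{H(\xi+\xi'),H(\xi-\xi')\}.$$

So $H(\xi)\le\gamma$ with probability at least $1-\delta$. On this event the first statement follows from Lemma 2.2, and the second from

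$$\|x+e-y\|^2-\|e\|^2\ge(1-\gamma)\|y-x\|^2-2\|P_Te\|\,\|y-x\|.\qquad\square$$

## 3 Examples

We now test Theorem 2.4 on sets whose directional reach can be computed exactly.

### 3.1 Rank-one matrices

Let $\mathcal M$ consist of the $k\times k$ matrices of rank at most one, with the Frobenius norm. Its pieces are $\{0\}$ and the manifold of rank-one matrices, so $D=k^2$ and $d=2k-1$. The stationary points of a generic matrix are $0$ and the $k$ terms of its singular value decomposition. Hence $\Delta=k+1$.

At $x=e_1e_1^\top$, the normal space consists of the matrices whose first row and column vanish. The Eckart–Young theorem gives $\rho(x,v)=1/\|v\|_{\mathrm{op}}$ (see Cifuentes et al., 2022, Theorem 3.2). In particular $r_N(x)=1$.

A $k\times k$ standard Gaussian matrix has operator norm $(2+o(1))\sqrt k$ (Geman, 1980) and Frobenius norm $(1+o(1))k$, in probability. So a typical direction has

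$$\rho(x,v)=(1+o(1))\sqrt k/2.$$

For fixed $\delta$, formula (2) also gives $t_\delta=(1+o(1))\sqrt k/2$. Theorem 2.4 thus finds the true radius to first order, while the pointwise normal reach certifies only radius $1$.

### 3.2 Extremal manifolds

The exponent in (1) is also optimal, jointly with its dependence on $\Delta$. Put

$$J(a)=\int_{\sqrt2}^a\sqrt{s^2-2}\,ds.$$

**Theorem 3.1.** *Fix $b\ge0$. For each $d$ there is a closed smooth $d$-dimensional submanifold of some $\mathbb R^D$, with a point $x$, such that $r_N(x)=1$ and the following hold as $d\to\infty$.*

1. *We have $\log\Delta=bd+o(d)$.*
2. *For each fixed $a>\sqrt2$ and $t=\sqrt{n/d}\,/a$, the left side of (1), and the minimum of $1$ and the right side, are both equal to*
$$\exp\big(d\min\{0,\,b-J(a)\}+o(d)\big).$$

*Moreover, if the denominator in (2) can be replaced by $C_1\sqrt{d+1}+C_2\sqrt{\log(\Delta/\delta)}$ for positive absolute constants, then $C_1\ge\sqrt2$ and $C_2\ge\sqrt2$.*

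*Proof.* Let $m=\lceil e^{bd}\rceil$. Let $V_1,\dots,V_m$ be copies of the space of symmetric $(d+1)\times(d+1)$ matrices with the Frobenius norm. In the orthogonal sum $\mathbb R^d\oplus V_1\oplus\dots\oplus V_m$, take $x=0$ and

$$\mathcal M=\mathbb R^d\ \cup\ \bigcup_{i=1}^m\{2zz^\top\in V_i:\ \|z\|=1\}.$$

This is the disjoint union of a plane and $m$ Veronese manifolds. We have $N=\bigoplus_iV_i$ and

$$H(\xi)=\max\{0,\lambda_{\max}(\xi_1),\dots,\lambda_{\max}(\xi_m)\},$$

so $r=1$. The stationary points for $w$ on the $i$th Veronese manifold correspond to the eigenlines of the component $w_i$. Hence $\Delta=1+m(d+1)$.

Since $n\ge d^2/2$, we have $n/d\to\infty$ and $\alpha^2n/d\to2$. In particular, $1\le t\le1/\alpha$ for large $d$. Rescaling the integration variable by $\sqrt{d/n}$ shows that the right side of (1) equals $\exp(d(b-J(a))+o(d))$. It remains to bound the left side from below.

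Write $v=g/\|g\|$, where $g=(G_1,\dots,G_m)$ is standard Gaussian in $N$. The $G_i$ are independent matrices from the Gaussian orthogonal ensemble, with diagonal variance $1$ and off-diagonal variance $1/2$. For fixed $a'>\sqrt2$, the large deviation theorem of Ben Arous, Dembo and Guionnet (2001) gives

$$\pi_d:=\mathbb P\big(\lambda_{\max}(G_1)>a'\sqrt{d+1}\big)=\exp(-dJ(a')+o(d)).$$

See also Auffinger et al. (2013, Appendix A).

Take $a'>a$. If $H(g)>a'\sqrt{d+1}$ and $\|g\|\le(a'/a)\sqrt n$, then $\rho(x,v)<t$. By Gaussian concentration, the norm condition fails with probability at most $e^{-\kappa n}$ for some $\kappa>0$ and all large $d$. Therefore

$$\mathbb P(\rho(x,v)<t)\ge1-(1-\pi_d)^m-e^{-\kappa n}\ge\tfrac12\min\{1,m\pi_d\}-e^{-\kappa d^2/2}.$$

Letting $d\to\infty$ and then $a'\downarrow a$ gives the matching lower bound.

For the last claim, take $b=0$ and $\delta=\frac12\mathbb P(\rho(x,v)<t)$. Any radius that is valid with failure probability $\delta$ must be smaller than $t$. In the limit $d\to\infty$ this forces

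$$C_1+C_2\sqrt{J(a)}\ge a\qquad\text{for all }a>\sqrt2.$$

Letting $a\downarrow\sqrt2$ gives $C_1\ge\sqrt2$. Letting $a\to\infty$, where $J(a)\sim a^2/2$, gives $C_2\ge\sqrt2$. $\square$

### 3.3 Low codimension

A restriction on the codimension is necessary. If $d<D\le2d+1$, let $\mathcal M$ be the union of a $d$-plane through $x=0$ and the sphere of radius $2$ in its orthogonal complement. Both pieces have dimension at most $d$, and $\Delta=3$. Yet $\rho(x,v)=r_N(x)=1$ for every $v$.

## 4 Related work

Reach is due to Federer (1959). The maximal open domain of the projection was studied by Dudek and Holly (1994). Leobacher and Steinicke (2021) describe it by a *frontier function* on the unit normal bundle, and a directional reach for general closed sets appears in Hug, Last and Weil (2004). The set $x+\{H\le1\}$ is the Voronoi cell of $x$, whose algebraic boundary is computed for varieties by Cifuentes et al. (2022). These works describe the region of unique projection and its regularity. Theorem 2.4 bounds its size in a typical direction.

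The principle that a low-dimensional model sees only a small part of high-dimensional noise is well known. Eftekhari and Wakin (2015) and Iwen, Schmidt and Tavakoli (2021) control the secants of a manifold through its volume and global reach. Zhang and Kileel (2023) give covering bounds for polynomially defined sets. Bora et al. (2017) count the affine pieces of ReLU generators, and Heckel et al. (2021) prove denoising guarantees for random ones. For these classes, such techniques already suggest a gain of order $\sqrt{D/d}$ up to complexity factors. Our contribution is that $r_N(x)$ and $\Delta$ alone control the gain, with optimal constants and exponent. We know of no earlier bound of this kind.

The tools in the proof have separate histories. Integration over the normal bundle goes back to Weyl (1939) and Chern and Lashof (1957), and Lotz (2015) combines it with degree bounds to estimate volumes of tubes. Bounding a tail probability by a mean number of critical points is the Kac–Rice method (Adler and Taylor, 2007). Lemma 2.5 adapts the potential-theoretic argument behind the weighted polynomial inequalities of Mhaskar and Saff (1985). It allows us to compare two counts of critical points without evaluating either.

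The closest work is Hauschultz et al. (2023), whose main theorem is the endpoint $t=r$ of (1). More recently, Keegan and Ruthotto (2026) analysed Gaussian normal perturbations through the probability that their norm exceeds the pointwise reach. That probability is small only when $\sigma\sqrt{D-d}$ is below the reach, a restriction that Corollary 2.7 removes.

## 5 Discussion

When $D$ is large compared with $d+\log\Delta$, the pointwise normal reach greatly understates how far one can move in most normal directions. Take the dimensions of the CelebA model of Hauschultz et al., namely $D=12288$ and $d=128$. The factor gained in (2) exceeds $4.8$ if $\Delta/\delta\le10^{10}$, and it still exceeds $2$ if $\Delta/\delta\le10^{300}$.

These figures do not certify that particular model. Its distance degree is finite, but we have no useful numerical bound for it. Theorem 2.4 also concerns random directions, and the residuals of real data could concentrate on the exceptional ones. Finally, a certificate requires a lower bound on $r_N(x)$, whereas sampling provides an upper bound.

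It remains open whether $\Delta$ can be replaced by the number of local minima of the reconstruction error. Our proof needs all stationary points, because the index of a stationary point can change along the subspaces used in Step 2.

## A Appendix

### A.1 The distance degree of common decoders

The following bounds use standard arguments.

**Lemma A.1.** *Let $f:\mathbb R^d\to\mathbb R^D$, and let $\mathcal M$ be the closure of its image. In each case below, $\mathcal M$ has a decomposition as in Section 2 with the stated bound.*

1. *If $f$ is a polynomial immersion of degree $k$ with closed image, then $\Delta\le(2k-1)^d$.*
2. *If $f$ is a ReLU network with hidden widths $k_1,\dots,k_L\ge d$ and affine output, then $\log\Delta\le d\sum_{j}\log(2ek_j/d)$.*
3. *If $f$ is a network with ELU, ReLU, tanh or softplus activations, then $\Delta<\infty$.*

*Proof.* (1) Take as pieces the images of countably many balls that cover $\mathbb R^d$ and on which $f$ is an embedding. Every stationary point for $w$ has the form $f(z)$, where

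$$f'(z)^\top(f(z)-w)=0.$$

This is a system of $d$ equations of degree at most $2k-1$ in $z$. Its derivative in $w$ is surjective. By parametric transversality, all its real solutions are nondegenerate for almost every $w$. Bézout's theorem bounds their number by $(2k-1)^d$.

(2) A family of $k\ge d$ affine functions on a space of dimension at most $d$ realizes at most

$$\sum_{i=0}^d2^i\binom ki\le(2ek/d)^d$$

sign patterns in $\{-,0,+\}^k$. Apply this layer by layer, as in Bora et al. (2017). It partitions $\mathbb R^d$ into at most $\prod_j(2ek_j/d)^d$ relatively open convex polyhedra, on each of which $f$ is affine.

Take their images as pieces. Each piece is open in an affine subspace of dimension at most $d$, so it contributes at most one stationary point. The pieces cover $\mathcal M$, because $f(\mathbb R^d)$ is a finite union of affine images of closed polyhedra and is therefore closed.

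(3) The set $\mathcal M$ has dimension at most $d$ and is definable in the real exponential field, which is o-minimal (Wilkie, 1996). We use two facts about o-minimal structures (van den Dries and Miller, 1996). Every definable set is a finite union of definable $C^2$ submanifolds. In a definable family of sets, the number of connected components is uniformly bounded.

Use the first fact to choose the pieces. By Sard's theorem, almost every $w$ is a regular value of the map $(y,\eta)\mapsto y+\eta$ on each of their normal bundles. For such $w$, the stationary points on each piece form a discrete set. The second fact bounds their number independently of $w$. $\square$
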